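# CONVERGENCE AND NON-CONVERGENCE OF THE CONVEX-CONCAVE PROCEDURE

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex-concave procedure is studied on compact feasible sets when no constraint qualification is imposed. It is shown that its iterates need not converge, even if the objective is a strongly convex quadratic, the constraints are convex or reverse-convex quadratics, and the linearization mapping is continuous. In an example with 18 variables, the sequence issuing from any non-optimal feasible point accumulates at every point of a closed curve of global minimizers. More generally, the limit set of any bounded orbit of a polynomial differential equation can be reproduced up to homeomorphism.

Convergence is then proved for smooth semialgebraic data under a sufficient decrease condition. The hypothesis concerns those constraints whose two convex parts do not have a strongly convex sum: either all of them must be convex, or all of them must be polynomial and reverse-convex. For quadratic constraints split according to their eigenvalues, and strongly convex quadratic objectives, the two results determine exactly which combinations of four types of constraint guarantee convergence.

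## 1. Semi-Continuity and the Convergence of Iterates

A descent method is usually justified by showing that its accumulation points are stationary. Zangwill [1] and Meyer [2] reduced such arguments to continuity properties of a point-to-set mapping. Meyer's principal application was Rosen's method [3] for reverse-convex constraints, which in a slightly more general form is now called the convex-concave procedure [4], [5]. It applies to the problem

$$\text{I:}\qquad \text{minimize } \varphi(z)\quad\text{subject to}\quad z\in F:=S\cap\{z\mid g_j(z)\le h_j(z),\ j=1,\dots,m\}.$$

Here $S\subset E^N$ is closed and convex, the $g_j$ and $h_j$ are convex and continuously differentiable, and $\varphi$ is continuously differentiable. Throughout, $F$ is non-empty and compact. A constraint is called *convex* if $h_j$ is affine and *reverse-convex* if $g_j$ is affine.

Put $u_j:=h_j-g_j$, and write $D_\psi(z,y):=\psi(z)-\psi(y)-\psi'(y)(z-y)$ for any differentiable $\psi$. Linearizing $h_j$ about $y$ gives the convex function $G_j(z;y):=g_j(z)-h_j(y)-h_j'(y)(z-y)$, which satisfies

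$$G_j(z;y)=-u_j(z)+D_{h_j}(z,y)=-u_j(y)-u_j'(y)(z-y)+D_{g_j}(z,y).\tag{1}$$

For $y\in F$ the set $\Gamma(y):=S\cap\{z\mid G_j(z;y)\le0 \text{ for all } j\}$ is therefore convex and compact, and $y\in\Gamma(y)\subset F$.

**Method A:** Choose $y_0\in F$. Given $y_k$, let $y_{k+1}$ minimize $\varphi$ over $\Gamma(y_k)$.

We will also consider any sequence with $y_0\in F$ and $y_{k+1}\in\Gamma(y_k)$ that satisfies, for constants $\alpha>0$ and $\beta\ge0$,

$$\varphi(y_{k+1})+\alpha\|y_{k+1}-y_k\|^2\le\varphi(y_k),\tag{2}$$

$$\varphi(y_{k+1})\le\varphi(z)+\beta\|z-y_k\|^2\quad\text{for all } z\in\Gamma(y_k).\tag{3}$$

Method A has these properties when $\varphi$ is strongly convex. So does its proximal version, for any $\varphi$. So does the version that writes $\varphi=g_0-h_0$ and linearizes $h_0$, provided that $g_0$ is strongly convex and $h_0$ is convex with a Lipschitz gradient.

The graph of $\Gamma$ is closed. We say that $\Gamma$ is *continuous* at $y\in F$ if, in addition, whenever $y_k\to y$ in $F$, every $z\in\Gamma(y)$ is a limit of points $z_k\in\Gamma(y_k)$. Meyer proved that an accumulation point $y^*$ of method A at which $\Gamma$ is continuous minimizes $\varphi$ over $\Gamma(y^*)$ [2, Theorem 2.1].

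This leaves open whether the sequence itself converges. Under (2) the steps tend to zero, so the accumulation points form either a single point or a continuum [6], [7]. The complexity bound of Yurtsever and Sra [8] concerns a stationarity gap and does not separate these alternatives.

For semialgebraic data, Bolte and Pauwels [9] proved convergence of a broad class of inner approximation methods. They assume continuity of the approximating sets together with further qualification conditions. For the moving balls method they derive these from the Mangasarian-Fromovitz condition, which is also assumed by Yu, Pong and Lu [10]. Descent methods are known to fail on specially constructed smooth convex functions [11], [12], but those constructions do not give polynomial data. One might thus expect that for polynomial problems Meyer's continuity hypothesis, or even no hypothesis, would suffice.

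Section 2 shows that continuity does not suffice, even for quadratic data. Section 3 proves convergence without continuity or any constraint qualification, under a condition on the curvature of the $g_j$ and $h_j$ alone. Section 4 shows that this condition cannot be weakened within the natural classes of quadratic constraints.

## 2. Non-Convergence in Reverse-Convex Programming

Let $\Sigma$ be the unit sphere of $E^n$, $n\ge2$. For a vector field tangent to $\Sigma$ and a point $p\in\Sigma$, let $\omega(p)$ be the set of accumulation points of the orbit of $p$ as time tends to $+\infty$.

**THEOREM 2.1:** *Let $f$ be a polynomial vector field on $E^n$ that is tangent to $\Sigma$. There is a problem of the form I, in variables $y=(t,x,\dots)$ with $t\in E^1$ and $x\in E^n$, having the following properties.*

*(a) The objective is $\varphi(y)=t+\|y\|^2$. The set $S$ is defined by linear and convex quadratic inequalities, every $g_j$ is zero, and every $h_j$ is a convex quadratic.*

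*(b) $\Gamma$ is continuous at every point of $F$. The global minimizers are the feasible points with $t=0$. They satisfy the Kuhn-Tucker conditions, and $y\mapsto x$ maps them homeomorphically onto $\Sigma$.*

*(c) If $y_0\in F$ is not a global minimizer, there is a $p\in\Sigma$ such that the accumulation points of method A are exactly the global minimizers with $x\in\omega(p)$.*

*(d) Every $p\in\Sigma$ occurs in (c) for some $y_0$.*

Up to a constant, the objective is the squared distance to a fixed point. The constraints are of the kind considered by Rosen and Meyer, so no choice of decomposition is involved.

The construction rests on one observation. The pair of constraints $\xi^2\le\zeta\le\xi^2+\rho^2$ places no restriction on $\xi$, but after linearization it limits the *change* of $\xi$ in one step to about $|\rho|$. We impose such limits on the quantities $3t\pm tx_i$. The largest decrease of $t$ can then be obtained only by moving $x$ along $f$. The device of hiding arbitrary dynamics in a system that is monotone in other respects goes back to Smale [13].

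### The construction

Multiplying $f$ by a positive constant does not change its orbits. We may thus assume that $\|f\|\le\frac12$ and that $f$ has Lipschitz constant $\frac12$ on the ball of radius 2. Put $v(x):=f(x)-x$.

We first express the polynomials that we need by repeated squaring. Given non-constant affine functions $\ell_i(t,x,a_1,\dots,a_{i-1})$, $i=1,\dots,M$, define polynomials $A_i(t,x)$ recursively by

$$A_i=\ell_i(t,x,A_1,\dots,A_{i-1})^2 .$$

Since $2PQ=(P+Q)^2-P^2-Q^2$, the $\ell_i$ can be chosen so that any prescribed finite set of polynomials in $(t,x)$ consists of affine functions of $(t,x,A)$. We may therefore fix affine functions $\tau,\nu,b_i,\rho_i^\pm$ of $(t,x,a)$ which, when $a=A(t,x)$, take the values

$$\tau=t^5,\qquad \nu=\|x\|^2,\qquad b_i=tx_i,\qquad \rho_i^\pm=t^4\,(3\mp v_i(x))\qquad(i=1,\dots,n).$$

Put $\xi_i^\pm:=3t\pm b_i$. The variables of the problem are $y=(t,x,a,\zeta,e)$, where $\zeta=(\zeta_i^\pm)\in E^{2n}$ and $e\in E^1$. The constraints are

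$$0\le t\le T,\qquad |x_i|\le2,\qquad 0\le\tau\le1,\qquad \nu=1,\qquad e\ge0,\tag{4}$$

$$\ell_i^2-\varepsilon\tau\le a_i\le\ell_i^2+\varepsilon\tau,\tag{5}$$

$$(\xi_i^\pm)^2\le\zeta_i^\pm\le(\xi_i^\pm)^2+(\rho_i^\pm)^2,\tag{6}$$

$$R^2\le\|y\|^2\le R^2+\tau.\tag{7}$$

In each of (5), (6) and (7), one inequality is convex and the other is reverse-convex. The convex ones, together with (4), define $S$.

The constants are chosen in the order $R,\varepsilon,T$, with $\varepsilon,T\in(0,1]$. By induction on $i$, the constraints (4)–(6) bound $(t,x,a,\zeta)$ independently of $\varepsilon$ and $T$. Choose $R$ so that they imply $\|(t,x,a,\zeta)\|\le R-1$. The same induction gives $\|a-A(t,x)\|\le C\varepsilon\tau$, with $C$ independent of $\varepsilon$ and $T$. Choose $\varepsilon$ so small that this implies $|\tau-t^5|\le\tau/2$.

Finally, $T$ will be taken sufficiently small. The constants in $O(\cdot)$ do not depend on $T$ or on the feasible points concerned. On $F$ we now have

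$$a=A(t,x)+O(t^5),\qquad \|x\|=1+O(t^5),\qquad R^2+t\le\varphi\le R^2+t+2t^5.\tag{8}$$

In particular $|v_i(x)|\le2$ on $F$ for small $T$.

For $t\in[0,T]$ and $x\in\Sigma$, let $Y(t,x)$ be the point with first coordinates $(t,x)$ and

$$a=A(t,x),\qquad \zeta_i^\pm=(\xi_i^\pm)^2,\qquad e\ge0,\qquad \|Y\|^2=R^2+t^5/2 .$$

This point lies in $F$. It depends on $(t,x)$ in a Lipschitz manner, because $e\ge1$. By (6), (7) and (8), every $y\in F$ satisfies

$$y=Y(t,\bar x)+O(t^5),\qquad \bar x:=x/\|x\|.\tag{9}$$

**LEMMA 2.2:** *Fix $\beta\ge0$, and let $T$ be sufficiently small. Let $y\in F$.*

*(i) If $t=0$, then $\Gamma(y)=\{y\}$.*

*(ii) If $t>0$, some point of $S$ satisfies all the linearized reverse-convex constraints strictly.*

*(iii) If $t>0$, and $y^+\in\Gamma(y)$ satisfies $\varphi(y^+)\le\varphi(z)+\beta\|z-y\|^2$ for all $z\in\Gamma(y)$, then*

$$t^+=t-t^4+O(t^5),\qquad x^+=x+t^3f(x)+O(t^4).$$

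PROOF: See Appendix.

PROOF OF THEOREM 2.1: Part (a) holds by construction.

By (8) and (9), the global minimizers are the points $Y(0,x)$, $x\in\Sigma$. The gradient of $\varphi$ is the sum of the gradients of the constraints $t\ge0$ and $\|y\|^2\ge R^2$. Both are active at the minimizers, so the Kuhn-Tucker conditions hold there.

If $t=0$, then $\Gamma$ is continuous at $y$ by Lemma 2.2(i), since $y_k\in\Gamma(y_k)$. If $t>0$, let $\hat z$ be the point given by Lemma 2.2(ii), and let $z\in\Gamma(y)$. For each $\lambda\in(0,1]$, the point $z+\lambda(\hat z-z)$ lies in $\Gamma(y')$ for all $y'\in F$ near $y$. Letting $\lambda\to0$ gives continuity at $y$. This proves (b).

Now let $t_0>0$. By Lemma 2.2(iii), the $t_k$ remain positive and

$$t_k^4/2\le t_k-t_{k+1}\le2t_k^4,$$

so they decrease to zero. Put $s_k:=\log(t_0/t_k)$. Then $s_k\to\infty$ and $s_{k+1}-s_k=t_k^3+O(t_k^4)$. If $\Psi_s$ denotes the flow of $f$ on $\Sigma$, the lemma gives

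$$\bar x_{k+1}=\Psi_{s_{k+1}-s_k}(\bar x_k)+O(t_k^4).$$

We pass from this approximate orbit to a true one by the usual shadowing argument (compare [14]). Put $p_k:=\Psi_{-s_k}(\bar x_k)$. By Gronwall's inequality, $\Psi_s$ has Lipschitz constant $e^{|s|/2}$. Hence, for $i\le j$,

$$\|\Psi_{s_i}(p_{j+1})-\Psi_{s_i}(p_j)\|=O\big((t_i/t_j)^{1/2}(t_j-t_{j+1})\big).$$

Moreover $\sum_{j\ge k}t_j^{-1/2}(t_j-t_{j+1})\le2t_k^{1/2}$. Taking first $i=0$ and then $i=k$, we find that $p_k$ converges to some $p\in\Sigma$, and that

$$\|p_k-p\|=O\big((t_0t_k)^{1/2}\big),\qquad \|\bar x_k-\Psi_{s_k}(p)\|=O(t_k).\tag{10}$$

Since $s_k\to\infty$ and $s_{k+1}-s_k\to0$, the accumulation points of $\{\bar x_k\}$ form the set $\omega(p)$. Together with (9), this proves (c).

For (d), take $y_0=Y(T,x)$ with $x\in\Sigma$. Because $\Gamma$ is continuous, the set of minimizers of $\varphi$ over $\Gamma(y)$ has a closed graph [2, Theorem 1.5]. The minimizer is unique and $F$ is compact, so the iteration mapping is continuous. Thus each $p_k$ is a continuous function of $x$.

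By (10) the $p_k$ converge uniformly, so $p(x)$ is continuous, and $\|p(x)-x\|=O(T)$. For small $T$ the mapping $x\mapsto p(x)$ is therefore homotopic to the identity of $\Sigma$. It has degree one and is consequently onto. ∎

**COROLLARY 2.3:** *(i) There is a problem in 18 variables, with properties (a) and (b), whose global minimizers form a closed curve, and on which method A accumulates at every point of this curve from every non-optimal feasible starting point.*

*(ii) The limit set of any bounded forward orbit of a polynomial differential equation is homeomorphic to the set of accumulation points of method A, from a suitable starting point, on some problem with properties (a) and (b).*

PROOF: For (i), take $n=2$ and $f(x)=\frac14(-x_2,x_1)$, so that $\omega(p)=\Sigma$ for every $p$. The ten squares

$$x_1^2,\quad x_2^2,\quad t^2,\quad (t+x_1)^2,\quad (t+x_2)^2,\quad t^4,\quad t^8,\quad (t+t^4)^2,\quad (t^4+x_1)^2,\quad (t^4+x_2)^2$$

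suffice as the $A_i$. There are then $3+10+4+1=18$ variables.

For (ii), let the equation be $\dot w=P(w)$ in $E^{n-1}$, scaled so that the orbit lies in the ball of radius $\frac12$. The field $f(w,x_n):=(x_nP(w),\,-w\cdot P(w))$ is tangent to $\Sigma$. On the upper hemisphere its orbits project onto those of $P$. Along the given orbit the change of time has a factor $x_n\in[\frac12,1]$, so the limit sets correspond. Now apply (d). ∎

In these examples every accumulation point is a global minimizer, so the method is valid in the sense of [2]. Only the convergence of the sequence fails. A proximal term in the objective is no remedy, since Lemma 2.2 allows any fixed $\beta$.

The examples are degenerate by design: the subproblems lose their strictly feasible points in the limit. We do not claim that this behavior is typical.

## 3. Conditions for Convergence

We call the $j$th constraint *definite* if $g_j+h_j$ is strongly convex. Neither function need be strongly convex by itself. A similar condition on the two parts of the objective is familiar in d.c. programming [15].

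**THEOREM 3.1:** *Let $S$, $\varphi$ and the $g_j,h_j$ be semialgebraic, let these functions have locally Lipschitz gradients, and let $F$ be compact. Assume one of the following.*

*(I) Every constraint that is not definite is convex.*

*(II) $S$ is a polyhedron, and every constraint that is not definite is reverse-convex, with $h_j$ a polynomial.*

*Then every sequence with $y_0\in F$ and $y_{k+1}\in\Gamma(y_k)$ that satisfies (2) and (3) has $\sum_k\|y_{k+1}-y_k\|<\infty$, and hence converges.*

In case (II) we list the affine inequalities that define $S$ among the reverse-convex constraints, so that $S=E^N$. Let $L>0$ be a Lipschitz constant for the gradients of $\varphi$, $g_j$ and $h_j$ on the set of points within distance $\operatorname{diam}F$ of the convex hull of $F$.

The proofs in [9] and [10] control the step through the multipliers of the subproblems, which here may be unbounded or fail to exist. We use two primal facts in their place. The first is that a short retreat along the last step gives room in every definite constraint, in proportion to the square of that step.

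**LEMMA 3.2:** *Under (I) or (II) there are $\lambda\in(0,\frac14]$ and $c_1>0$ with the following property. If $y\in F$ and $z\in\Gamma(y)$, then $p:=z+\lambda(y-z)$ lies in $\Gamma(z)$, and*

$$G_j(p;z)\le-c_1\|z-y\|^2$$

*for every definite constraint.*

PROOF: See Appendix.

The second fact supplies a way of descending that uses little room. Its proof adapts Kurdyka's argument for the gradient inequality [16].

**LEMMA 3.3:** *Let $\varphi^*$ be a real number. There are $K,r_0>0$ and $\theta\in[\frac34,1)$ such that every $z\in F$ with $0<r:=\varphi(z)-\varphi^*<r_0$ has both of the following properties.*

*(i) For each $\delta\in[0,r^{3/2}]$ there is a $w\in F$ with $\varphi(w)=\varphi(z)-\delta$ and $\|w-z\|\le Kr^{-\theta}\delta$.*

*(ii) There is a vector $d$ with $\varphi'(z)d=-1$, $\|d\|\le Kr^{-\theta}$, and $r^{3/2}|u_j'(z)d|\le u_j(z)$ for all $j$.*

PROOF: See Appendix.

PROOF OF THEOREM 3.1: Let $\varphi^*:=\lim\varphi(y_k)$ and $r_k:=\varphi(y_k)-\varphi^*$. If some $r_k$ is zero, the sequence is constant from then on, by (2). Assume therefore that all $r_k$ are positive, and take $k$ so large that $r_{k-1}<\min\{r_0,1\}$. Write

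$$y=y_{k-1},\qquad z=y_k,\qquad s=\|z-y\|,\qquad r=r_k .$$

The letter $C$ will denote positive constants independent of $k$. Fix $c_2\in(0,1]$ with $Lc_2^2/2\le c_1$, and put

$$\delta:=\min\{r^{3/2},\ c_2\,s\,r^\theta/K\}.$$

In case (I), take the point $w$ of Lemma 3.3(i). The first formula in (1) gives $G_j(w;z)\le D_{h_j}(w,z)$. In case (II), take $w=z+\delta d$, with $d$ from Lemma 3.3(ii). The second formula in (1) gives $G_j(w;z)\le D_{g_j}(w,z)$. In both cases:

- $w\in S$ and $\|w-z\|\le c_2s$;
- $G_j(w;z)\le c_1s^2$ for definite constraints, and $G_j(w;z)\le0$ for the others;
- $\varphi'(z)(w-z)\le-\delta+Ls^2/2$.

Let $p$ be the point of Lemma 3.2. Each $G_j(\cdot\,;z)$ is convex, so the midpoint $q:=(p+w)/2$ lies in $\Gamma(z)$. Also $\|q-z\|\le s$, and

$$\varphi'(z)(p-z)=\lambda\varphi'(z)(y-z)\le r_{k-1}-r_k+Ls^2/2 .$$

Applying (3) to the point $q$, we obtain

$$r_{k+1}\le r_k-\tfrac12\delta+\tfrac12(r_{k-1}-r_k)+(L+\beta)s^2 .$$

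By (2), $\alpha s^2\le r_{k-1}-r_k$. Setting $\Delta:=r_{k-1}-r_{k+1}$, we conclude that

$$\delta\le C\Delta,\qquad \alpha s^2\le\Delta.\tag{11}$$

We claim that $s\le C\Delta\,r_{k-1}^{-\theta}$. If $r>r_{k-1}/2$ and $\delta=c_2sr^\theta/K$, this follows at once from (11).

Otherwise either $r\le r_{k-1}/2$, so that $\Delta\ge r_{k-1}/2$, or else $r>r_{k-1}/2$ and $\delta=r^{3/2}$. In both situations $\Delta\ge r_{k-1}^{3/2}/C$. Hence

$$s\le\frac{\Delta}{\sqrt{\alpha\Delta}}\le C\Delta\,r_{k-1}^{-3/4}\le C\Delta\,r_{k-1}^{-\theta},$$

which proves the claim.

By the concavity of $r\mapsto r^{1-\theta}$, it follows that

$$\|y_k-y_{k-1}\|\le\frac{C}{1-\theta}\big(r_{k-1}^{1-\theta}-r_{k+1}^{1-\theta}\big).$$

The right side has a finite sum over $k$. ∎

Theorem 3.1 does not say that the limit is stationary. For instance, minimize $(z+1)^2$ over $[-1,1]$ subject to $z^2\ge0$. From $y_0=1$, method A produces $y_k=2^{-k}$, whose limit is not stationary. Stationarity is what continuity provides: if $\Gamma$ is continuous at the limit $y^*$ of method A, then $y^*$ minimizes $\varphi$ over $\Gamma(y^*)$ by Meyer's theorem. Thus continuity and the curvature condition serve different purposes, and neither replaces the other.

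## 4. Applications

### 4.1 Quadratic Constraints

A standard treatment of a constraint $z^TQz+c^Tz+c_0\le0$ is to write $Q=Q_+-Q_-$, where $Q_+$ and $-Q_-$ are the positive and negative spectral parts of $Q$ [17]. One then takes

$$g(z)=z^TQ_+z+c^Tz+c_0,\qquad h(z)=z^TQ_-z .$$

A nonlinear constraint of this kind has one of four types:

1. $Q$ is non-singular.
2. $Q$ is singular and positive semi-definite.
3. $Q$ is singular and negative semi-definite.
4. $Q$ is singular and indefinite.

For $J\subset\{1,2,3,4\}$, let $\mathcal P(J)$ be the class of problems, in any dimension, that have a strongly convex quadratic objective and a compact feasible set defined by linear constraints and by quadratic constraints with types in $J$.

**THEOREM 4.1:** *With the spectral splitting, method A converges from every feasible point on every problem of $\mathcal P(J)$ if and only if $J\subset\{1,2\}$ or $J\subset\{1,3\}$.*

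PROOF: A constraint of type 1 is definite, since $Q_++Q_-$ is then positive definite. Constraints of type 2 are convex, and those of type 3 are reverse-convex. Sufficiency therefore follows from cases (I) and (II) of Theorem 3.1.

If $J$ is contained in neither set, then $\{2,3\}\subset J$ or $4\in J$. Take the problem of Corollary 2.3(i). Adjoin two variables $e_1,e_2$ and the linear constraints $e_1=e_2=0$, and add $e_1^2+e_2^2$ to the objective. The iterates are unchanged, and every nonlinear constraint now has type 2 or 3.

For the case $4\in J$, also add $-e_1^2$ to the left side of each constraint of type 2, and $+e_1^2$ to the left side of each constraint of type 3. Every nonlinear constraint then has type 4. The new terms and their gradients vanish when $e_1=0$, so the iterates are again unchanged. ∎

### 4.2 Reverse-Convex Programs

Let $\varphi$ be a strongly convex polynomial, and let $F$ be compact. By case (II), Rosen's method converges whenever $S$ is a polyhedron and the reverse-convex constraints are polynomial. By case (I), it converges whenever $F$ is a closed convex semialgebraic set from which finitely many open ellipsoids have been removed.

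Theorem 2.1 shows that these two statements have no common extension to arbitrary convex quadratic constraints together with arbitrary reverse-convex quadratic constraints.

### 4.3 Restoring Convergence

Let $\eta>0$, and add $\eta\|z\|^2$ to both $g_j$ and $h_j$ in every constraint that is not convex. This does not change the problem, and it makes (I) hold. For compact problems with the smooth semialgebraic data of Theorem 3.1, every sequence satisfying (2) and (3) for the modified $\Gamma$ then converges, however small $\eta$ is.

In particular, a proximal term in the constraints repairs the examples of section 2, although a proximal term in the objective does not.

## APPENDIX

PROOF OF LEMMA 2.2: For a point $z$ and an affine function $\psi$, write $\Delta\psi:=\psi(z)-\psi(y)$. Write $(t',x')$ for the first coordinates of $z$. We omit the index $i$ and the sign from $\xi$, $\rho$ and $\zeta$ when no confusion can result. By (1), the reverse-convex halves of (5), (6) and (7), linearized about $y$, read

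$$(\Delta\ell_i)^2\le\ell_i(z)^2+\varepsilon\tau(z)-a_i(z),\tag{5'}$$

$$(\Delta\xi)^2+(\Delta\rho)^2\le\xi(z)^2+\rho(z)^2-\zeta(z),\tag{6'}$$

$$\|z-y\|^2\le\|z\|^2-R^2.\tag{7'}$$

Since $\zeta\ge\xi^2$ on $S$, every $z\in\Gamma(y)$ satisfies

$$(\Delta\xi)^2+(\Delta\rho)^2\le\rho(z)^2.\tag{12}$$

*(i)* If $t=0$, then $\rho(y)=0$ by (8). So $\Delta\rho=\rho(z)$, and (12) gives $\Delta\xi=0$. As $\xi_i^++\xi_i^-=6t$, we get $t'=0$. Since $z\in F$, it follows that $\tau(z)=0$ and $\|z\|=R$. Now (7') gives $z=y$.

*(ii)* Let $t>0$. For $\lambda\in[0,1]$, put $\hat t:=t-\lambda t^4$, and let $\hat x\in\Sigma$ be the normalization of $x+\lambda t^3f(x)$. The polynomial $x\cdot f(x)$ vanishes on $\Sigma$, so it is $O(t^5)$ on $F$ by (8). Therefore

$$\hat x=x+\lambda t^3f(x)+O(t^5).$$

Take $z=Y(\hat t,\hat x)$, which lies in $S$. By (9), $\|z-y\|=O(t^3)$. The left sides of (5') and (7') are thus $O(t^6)$, while their right sides are $\varepsilon\hat t^5$ and $\hat t^5/2$. Both inequalities hold strictly if $T$ is small.

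The right side of (6') is $\rho(z)^2$. By (8),

$$\Delta b_i=\hat t\hat x_i-tx_i+O(t^5)=\lambda t^4v_i(x)+O(t^5).$$

Consequently, uniformly in $\lambda$,

$$\Delta\xi_i^\pm=-\lambda t^4(3\mp v_i(x))+O(t^5),$$

$$\rho_i^\pm(z)=t^4(3\mp v_i(x))+O(t^5),\qquad \Delta\rho_i^\pm=O(t^5).$$

Recall that $3\mp v_i\ge1$. Hence there is a constant $K_1$ such that $\lambda=1-K_1t$ gives $|\Delta\xi|+|\Delta\rho|<\rho(z)$, provided that $T<1/K_1$. Then (6') also holds strictly.

Call the resulting point $\hat z$. We have proved (ii), and we have also shown that

$$\hat z\in\Gamma(y),\qquad \|\hat z-y\|=O(t^3),\qquad \varphi(\hat z)\le R^2+t-t^4+O(t^5).\tag{13}$$

*(iii)* Let $z$ be any point of $\Gamma(y)$. Since $z\in F$,

$$\rho_i^\pm(z)=t'^4(3\mp v_i(x'))+O(t'^5),$$

which lies in $[0,6t'^4]$ for small $T$. By (12), $|\Delta\xi_i^\pm|\le6t'^4$. Adding the two signs gives $|t'-t|\le2t'^4$. For small $T$ this implies $t'\le2t$, and hence $t'-t=O(t^4)$.

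Subtracting the two signs now gives $\Delta b_i=O(t^4)$. By (8),

$$t\,(x_i'-x_i)=\Delta b_i-(t'-t)\,x_i'+O(t^5),\tag{14}$$

so that $x'-x=O(t^3)$. Therefore $\rho_i^\pm(z)=t^4(3\mp v_i(x))+O(t^5)$, and (12) yields

$$3(t'-t)\pm\Delta b_i\ \ge\ -t^4(3\mp v_i(x))-O(t^5).\tag{15}$$

Adding the two signs, we get $t'-t\ge-t^4-O(t^5)$.

Now take $z=y^+$. By (8) and (13),

$$t^+\le\varphi(y^+)-R^2\le\varphi(\hat z)-R^2+\beta\|\hat z-y\|^2\le t-t^4+O(t^5).$$

Thus $t^+=t-t^4+O(t^5)$. Substituting this in (15), with both signs, gives $\Delta b_i=t^4v_i(x)+O(t^5)$. Finally, (14) becomes

$$t\,(x^+-x)=t^4\big(v(x)+x\big)+O(t^5)=t^4f(x)+O(t^5).\qquad∎$$

PROOF OF LEMMA 3.2: Put $s:=\|z-y\|$, and let $\lambda\le\frac14$. The point $p$ lies between two points of $\Gamma(y)$, so $p\in\Gamma(y)\subset F$. We treat the three kinds of constraint in turn, omitting the index $j$.

*Definite constraints.* Let $\mu>0$ be a modulus of strong convexity of $g+h$. For $\sigma\in[0,1]$ put

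$$\gamma(\sigma):=g(y+\sigma(z-y)),\qquad \chi(\sigma):=h(y+\sigma(z-y)).$$

These functions have Lipschitz derivatives. Almost everywhere $\gamma''\ge0$, $\chi''\ge0$ and $\gamma''+\chi''\ge\mu s^2$. The point $p$ corresponds to $\sigma=1-\lambda$.

The function $G(\cdot\,;y)$ differs from $g$ by an affine function, and it is non-positive at $y$ and at $z$. Hence

$$-G(p;y)\ \ge\ \lambda\gamma(0)+(1-\lambda)\gamma(1)-\gamma(1-\lambda)\ \ge\ \int_0^{1-\lambda}\lambda\sigma\,\gamma''(\sigma)\,d\sigma .$$

Also

$$D_h(p,y)=\int_0^{1-\lambda}(1-\lambda-\sigma)\,\chi''(\sigma)\,d\sigma .$$

On $[\frac14,\frac12]$ both weights are at least $\lambda/4$. By (1),

$$u(p)=-G(p;y)+D_h(p,y)\ge\lambda\mu s^2/16 .$$

Using (1) once more,

$$G(p;z)=-u(p)+D_h(p,z)\le-\lambda\mu s^2/16+L\lambda^2s^2/2\le-\lambda\mu s^2/32,$$

provided that $\lambda\le\mu/(16L)$.

*Convex constraints.* Here $G(p;z)=-u(p)\le0$.

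*Polynomial reverse-convex constraints.* Here $u$ is a convex polynomial, and $G(z;y)\le0$ means that $u(z)\ge D_u(z,y)$. Let $\pi(\sigma)$ be the second derivative of $u(y+\sigma(z-y))$. It is a non-negative polynomial of bounded degree, and

$$D_u(z,y)=\int_0^1(1-\sigma)\,\pi\,d\sigma,\qquad D_u(y,z)=\int_0^1\sigma\,\pi\,d\sigma .$$

The integrals of $(1-\sigma)|\pi|$ and of $\sigma|\pi|$ are norms on a finite-dimensional space of polynomials. Thus $D_u(y,z)\le C\,D_u(z,y)\le C\,u(z)$, where $C$ depends only on the degree. It follows that

$$-G(p;z)=(1-\lambda)u(z)+\lambda u(y)-\lambda D_u(y,z)\ge(1-\lambda-\lambda C)\,u(z)\ge0$$

if $\lambda\le1/(1+C)$.

There are finitely many constraints, so a single pair $\lambda,c_1$ serves for all of them. ∎

PROOF OF LEMMA 3.3: We use three standard facts from semialgebraic geometry [18], [19].

- Sets and functions defined by first-order formulas from semialgebraic data are semialgebraic.
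- A semialgebraic family of non-empty sets has a semialgebraic selection.
- A bounded semialgebraic function of $r>0$ is given, for small $r$, by a convergent Puiseux series with non-negative exponents.

The set $\varphi(F)$ is a finite union of points and intervals. If it misses some interval $(\varphi^*,\varphi^*+r_0)$, there is nothing to prove. Otherwise it contains such an interval.

For $z\in F$ with $r=\varphi(z)-\varphi^*>0$, call a number $\kappa\in(0,1]$ *admissible* if (i) and (ii) hold with $1/\kappa$ in place of $Kr^{-\theta}$. Every positive number smaller than an admissible one is admissible. Let $\kappa(z)$ be the supremum of the admissible numbers, or zero if there are none, and put

$$\underline\kappa(r):=\inf\{\kappa(z)\mid z\in F,\ \varphi(z)=\varphi^*+r\}.$$

Both functions are semialgebraic. We can therefore select a semialgebraic curve $z(r)\in F$ with

$$\varphi(z(r))=\varphi^*+r,\qquad \kappa(z(r))\le\underline\kappa(r)+r .$$

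Expand the coordinates of $z(r)$ and the non-negative functions $U_j(r):=u_j(z(r))$ in Puiseux series. This gives $C\ge1$ and $\theta\in[\frac34,1)$ such that, for small $r$,

$$\|z'(r)\|\le Cr^{-\theta},\qquad |U_j'(r)|\le C\,U_j(r)/r .$$

The second inequality holds trivially if $U_j$ vanishes identically.

At the point $z(r)$, take $w=z(r-\delta)$ and $d=-z'(r)$. For small $r$ we have $\delta\le r^{3/2}\le r/2$, so $\|w-z(r)\|\le2Cr^{-\theta}\delta$. Differentiating $\varphi(z(r))=\varphi^*+r$ gives $\varphi'(z(r))d=-1$. Finally, for small $r$,

$$r^{3/2}|u_j'(z(r))d|\le Cr^{1/2}U_j(r)\le U_j(r).$$

Thus $r^\theta/(2C)$ is admissible at $z(r)$. Since $\theta<1$, it follows that for all small $r$

$$\underline\kappa(r)\ge\frac{r^\theta}{2C}-r>\frac{r^\theta}{4C}.$$

Hence $r^\theta/(4C)$ is admissible at every point of $F$ on that level, and the lemma holds with $K=4C$. ∎
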